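# The Price of Computing Robust Variance Bounds, Counted in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tightly an efficient algorithm can bound the variance of a clean sample when $k$ of its $n$ labels may have been replaced and predictions with bounded mean squared error (MSE) are available. Anonymous (2026) builds robust confidence intervals from such a bound, proves that the best bound is NP-hard to compute, and approximates it to additive accuracy $\varepsilon$ in time about $(n/\varepsilon)^6$. We measure a bound by its *overhead*, the number of additional corrupted labels that would justify it.

For the sample variance, we attain overhead one in nearly cubic time and overhead two in nearly linear time, both with logarithmic dependence on $1/\varepsilon$. Under SETH, overhead zero requires time $\varepsilon^{-1+o(1)}$ for algorithms subexponential in $n$.

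Our main lower bound concerns the residual variance of a regression with $p$ coefficients, where $p$ is part of the input. Overhead $p+1$ is attainable in polynomial time. For every fixed $\zeta\in(0,1)$, overhead $(1-\zeta)p$ is not, even at a small constant accuracy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For overheads between $\zeta p$ and $(1-\zeta)p$, the optimal running-time exponent is $\Theta(p)$ under randomized Gap-ETH.

## 1 Introduction

A classical confidence interval needs a variance, and an adversary who replaces a few labels can make the observed variance meaningless. Anonymous (2026) restores a usable scale with side information: the learner holds predictions whose MSE on the clean labels is at most $\beta^2$. Let $V_k$ be the largest sample variance among label vectors that respect this guarantee and differ from the observed labels in at most $k$ places. Any upper bound on $V_k$ can be inserted into their interval.

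Computing $V_k$ is NP-hard (their Theorem G.1). They offer two substitutes. One is a dynamic program with running time about $(n/\varepsilon)^6$. The other is a fast *alignment bound*, which is valid but need not be close to $V_k$.

In applications, however, $k$ is itself a cautious guess. A learner prepared for 500 corrupted labels loses little by preparing for 501. This suggests measuring the cost of efficient computation in labels.

**Question 1.** What is the smallest $t$ for which an efficient algorithm can return a number between $V_k$ and $V_{k+t}$?

We answer this exactly for the sample variance. We answer it to first order for the residual variance, which sets the scale of classical intervals once the analysis adjusts for covariates. Under standard complexity assumptions, the price is asymptotically one label per fitted coefficient.

### 1.1 Our Model

The learner is given observed labels $\widetilde y$, predictions $f$, a budget $k\in[n]$, and $H=n\beta^2>0$. It also has an uncorrupted $n\times p$ design matrix $X$, where $p<n$ and the first column is $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{col}(X)$, and write
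$$r=\widetilde y-f,\qquad g=(I-\Pi)f,\qquad B=\|g\|/\sqrt n+\beta .$$
Inputs are rational. After rescaling, we take $\widetilde y,f,H,X$ to be integral, with entries of absolute value at most $\Lambda$.

**Problem 1 (Maximum residual variance).** *For an integer $j$, define*
$$\mathcal R_j=\{e\in\mathbb R^n:\|e\|^2\le H,\ \|e-r\|_0\le j\},\qquad V_j=\frac1n\max_{e\in\mathcal R_j}\|(I-\Pi)(f+e)\|^2 .$$
*Given a feasible instance, meaning $\mathcal R_k\ne\varnothing$, bound $V_k$ from above.*

For $p=1$ this is the variance problem of Anonymous (2026), and $B^2$ is the scale of their additive error.

**Definition 1 (Certificate).** *A number $\overline V$ is a $(t,\varepsilon)$-certificate if*
$$V_k\le\overline V\le V_{k+t}+\varepsilon B^2 .$$
*We call $t$ the overhead and $\varepsilon\in(0,1)$ the accuracy.*

Their dynamic program returns a $(0,\varepsilon)$-certificate. Their alignment bound can fail to be an $(n/5,\,0.01)$-certificate even when $k=1$ (Example 1).

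### 1.2 Our Results

All results concern worst-case feasible instances.

1. **One Extra Label Suffices for the Sample Variance** (Theorems 3.1 and 3.2): For $p=1$, overhead one takes $O(n^3\log(n\Lambda/\varepsilon))$ arithmetic operations. Overhead two takes $O(n\log(n\Lambda/\varepsilon))$.

2. **The Last Label Cannot Be Removed** (Theorem 4.2): For $p=1$ and overhead zero, time polynomial in the input length and $\log(1/\varepsilon)$ is impossible unless $\mathrm P=\mathrm{NP}$. Under SETH, algorithms subexponential in $n$ need time nearly linear in $1/\varepsilon$.

3. **A Sharp Threshold for Regression** (Theorems 3.1 and 4.1(a)): When $p$ is part of the input, overhead $p+1$ takes polynomial time. For every fixed $\zeta\in(0,1)$, overhead $(1-\zeta)p$ at some constant accuracy is NP-hard under randomized reductions. In particular, the additive approximation scheme of Anonymous (2026) has no polynomial-time extension to regression unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

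4. **The Cost Below the Threshold** (Theorems 3.3 and 4.1(b)): Overhead $t\in[p]$ is attainable with running-time exponent $O(p^3/t^2)$. Thus one label suffices for every fixed $p$. For $\zeta p\le t\le(1-\zeta)p$ the exponent is $O(p)$, which is optimal under randomized Gap-ETH.

The closest earlier results bound the excess sparsity of convex relaxations by the rank of the data (Askari et al., 2022; Yi & Li, 2026). Our bound $p+1$ uses their counting idea, after a reformulation of Problem 1. We go below that count in fixed dimension, and we show that in growing dimension its leading constant is optimal among all efficient algorithms. Section B gives details.

## 2 A Concave Reformulation

Problem 1 maximizes a convex function. Charging the whole MSE budget, whether or not it is used, gives the concave function
$$F(e)=\|(I-\Pi)(f+e)\|^2+H-\|e\|^2=\|g\|^2+H+2g^\top e-\|\Pi e\|^2 .$$

**Lemma 2.1.** *For $j\ge k$ we have $nV_j\le\max_{\mathcal R_j}F$, with equality if $j>p$.*

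*Proof.* The inequality holds because $\|e\|^2\le H$. Let $j>p$ and $e\in\mathcal R_j$. Choose a set $C$ with $p<|C|\le j$ that contains the changed coordinates. Some $z\ne0$ supported on $C$ has $X^\top z=0$ and $g^\top z\ge0$. Choose $\lambda\ge0$ with $\|e+\lambda z\|^2=H$. Then $F(e)\le F(e+\lambda z)\le nV_j$. □

For $a>0$, $c\in\operatorname{col}(X)$ and $x\in[0,1]^n$, define $u(a,c)=r-a(g-c)$ and
$$L_x(a,c)=(1+a)(\|g\|^2+\|c\|^2)+\Big(1+\frac1a\Big)H-\frac1a\sum_i(1-x_i)\,u_i(a,c)^2 .$$
Write $L_C$ when $x$ is the indicator of $C$. Since $g\perp c$, completing the square in $e$ gives
$$L_C(a,c)=\max_{e:\ e=r\text{ off }C}\Big\{F(e)+\|c-\Pi e\|^2+\frac{H-\|e\|^2}{a}\Big\}.\tag{1}$$
Hence $\frac1n\max_{|C|=k}L_C(a,c)\ge V_k$ for every $(a,c)$, and this bound is convex in $(1/a,c)$. The alignment bound of Anonymous (2026) is the case $p=1$, $c=0$.

## 3 Computing Variance Bounds

**A centered alignment bound.** We optimize the center $c$ together with the scale $a$. A small regularizer keeps the minimizer finite. Throughout,
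$$\xi=(\varepsilon/12)^2,\qquad L^\xi_x=L_x+\xi(a+1/a).$$

> **Algorithm 1: Centered Alignment Bound**
>
> 1. Evaluate $\max_{|C|=k}L^\xi_C(a,c)$ by placing in $C$ the indices of the $k$ largest $|u_i(a,c)|$.
> 2. Minimize this convex function of $(1/a,c)$ to within $\varepsilon nB^2/2$.
> 3. **Return** the value found, divided by $n$.

**Theorem 3.1 (Overhead $p+1$).** *On every feasible instance, Algorithm 1 returns a $(p+1,\varepsilon)$-certificate in time polynomial in $n$ and $\log(\Lambda/\varepsilon)$. For $p=1$ it uses $O(n\log(n\Lambda/\varepsilon))$ arithmetic operations.*

The proof is in Section C. For $p=1$, this algorithm can need both extra labels (Example 2).

**Removing extra labels.** The relaxation changes a few labels only fractionally. To leave one of them unchanged, we must reproduce its effect with labels that are already changed. This is cheap when those labels are sufficiently spread out, which we ensure by enumerating a few of them. For the sample variance, it is enough to enumerate the changed labels with the smallest and largest predictions.

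**Theorem 3.2 (One extra label).** *On every feasible instance with $p=1$, a $(1,\varepsilon)$-certificate can be computed with $O(n^3\log(n\Lambda/\varepsilon))$ arithmetic operations.*

**Theorem 3.3 (Time against overhead).** *On every feasible instance and for every $t\in[p]$, a $(t,\varepsilon)$-certificate can be computed in time $n^{O(p^3/t^2)}\operatorname{polylog}(\Lambda/\varepsilon)$.*

Both proofs are in Section D.

**Deriving confidence intervals.** For $p=1$, every certificate satisfies the variance hypothesis of Proposition 2.2 of Anonymous (2026). Their midpoint interval therefore keeps its coverage guarantee when it uses Algorithm 1. Up to the accuracy $\varepsilon$, its sampling radius is then no larger than the one given by the NP-hard optimum at budget $k+2$. Its bias radius is unchanged.

## 4 Lower Bounds

Our main lower bound shows that the leading constant in Theorem 3.1 cannot be reduced.

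**Theorem 4.1 (One label per coefficient is necessary).** *Fix $\zeta\in(0,1)$, let $p$ be part of the input, and put $t=\lfloor(1-\zeta)p\rfloor$. The following hold even for feasible instances with $f=0$ and $k=n/4$.*

*(a) There is a constant $\delta=\delta(\zeta)>0$ such that no polynomial-time algorithm returns a $(t,\delta)$-certificate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Under randomized Gap-ETH, for every function $T$, no algorithm returns a $(t,\varepsilon)$-certificate in time $T(p)\,(n\Lambda/\varepsilon)^{o(p)}$.*

In the proof (Section E), full variance requires the changed labels to form a set cover. A direct encoding would use one covariate per element, far more than the number of labels that separates the two cases. We compress the covariates until these two numbers nearly agree, while preserving the gap in variance.

The second lower bound shows that Theorem 3.2 is optimal. It also limits any acceleration of the dynamic program of Anonymous (2026).

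**Theorem 4.2 (Overhead zero).** *Consider feasible instances with $p=1$ and $k=n/4$. Unless $\mathrm P=\mathrm{NP}$, no algorithm returns a $(0,\varepsilon)$-certificate in time polynomial in $n$ and $\log(\Lambda/\varepsilon)$. Under SETH, for every $\gamma\in(0,1)$, none does so in time $2^{o(n)}\varepsilon^{-(1-\gamma)}\operatorname{polylog}\Lambda$.*

The first statement already follows from their reduction. The second needs a different scaling, given in Section F.1.

We do not determine the lower-order term of the threshold in $p$. Nor do we determine the exact exponent of $1/\varepsilon$ for $p=1$ at overhead zero, which under SETH lies between 1 and 6.

## A Notation and Standard Tools

Norms are Euclidean for vectors and spectral for matrices. We write
$$\mathcal B_C=\{e:\|e\|^2\le H,\ e=r\text{ off }C\},\qquad \mathcal W=\operatorname{span}(g)+\operatorname{col}(X).$$
Note that $\dim\mathcal W\le p+1$ and $\sqrt nB=\|g\|+\sqrt H\ge1$.

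**Optimization.** Consider a convex function on the product of an interval and a ball, in total dimension $d$, whose values span a range of at most $R$. The ellipsoid method minimizes it to within $\omega$ using $O(d^2\log(2+dR/\omega))$ evaluations of the function and a subgradient (Grötschel et al., 1988). Any quadratic can be maximized over a ball to within $\omega$ in time polynomial in the input length and $\log(1/\omega)$ (Ye, 1992).

**Gaussian estimates.** A standard Gaussian $q\times U$ matrix satisfies $\Pr(\|G\|>\sqrt q+\sqrt U+z)\le e^{-z^2/2}$. Also, $\Pr(\chi_q^2\le zq)\le(ez)^{q/2}$. For $z\le1$, the unit sphere of $\mathbb R^d$ has a $z$-net of size at most $(3/z)^d$.

**Fact A.1** (Arora et al., 1998; Raz, 1998; Feige, 1998)**.** *For every $\nu>0$ there are constants $\Sigma,\Delta$ for which the following is NP-hard. The input is a $\Delta$-regular bipartite graph with a map $\pi_{vw}:[\Sigma]\to[\Sigma]$ on each edge, where $v$ is the left endpoint. A labeling $l$ satisfies the edge if $\pi_{vw}(l_v)=l_w$. Distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\nu$ fraction.*

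The usual statement is biregular. Replacing each vertex by as many clones as its degree makes the graph regular and preserves the value.

An instance of **$\tau$-Cover** is an integer $\kappa\ge1$ and a set system in which every element belongs to some set. In a yes-instance, $\kappa$ of the sets partition the universe. In a no-instance, every cover has more than $2\tau\kappa$ sets.

**Fact A.2** (Manurangsi, 2020, Corollary 4, in gap form)**.** *Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), for every constant $\tau$ and function $T$, no randomized algorithm solves $\tau$-Cover in time $T(\kappa)\cdot(\text{input size})^{o(\kappa)}$.*

**Fact A.3** (Abboud et al., 2019)**.** *Under the Strong Exponential Time Hypothesis (SETH), for every $\gamma>0$ there is $\delta>0$ such that Subset Sum with $k$ positive integers and target $T_0$ cannot be solved in time $O(T_0^{1-\gamma}2^{\delta k})$.*

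## B Related Work

**Variance Bounds from Constrained Data.** Ferson et al. (2005) prove that maximizing the variance of interval data is NP-hard. The formulation with sparsity and MSE constraints is due to Anonymous (2026), as is the idea of discarding the $k$ largest alignment penalties. They also observe that the scale $a$ can be optimized. Example 1 shows that this alone can leave linear overhead.

**Sparse Convex Programs.** For data of rank $R$, Askari et al. (2022) use the Shapley–Folkman theorem to match the optimal $k$-sparse value with $k+R+2$ nonzero coordinates. They also treat a Euclidean ball constraint. For ridge regression, Yi & Li (2026) obtain $k+R-1$, prove it tight for their relaxation, and use pipage rounding for multiplicative guarantees.

In our problem, sparsity is measured from $r$ while the ball is centered at $0$. Example 2 shows that the count $k+R-1$, with $R=\dim\mathcal W$, then fails for our relaxation. Theorems 3.2 and 3.3 go below these counts without loss in the objective beyond the accuracy $\varepsilon$.

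**Hardness of Sparse Regression.** Encoding exact covers as sparse solutions of linear systems goes back to Arora et al. (1997). Foster et al. (2015) and Price et al. (2022) rule out multiplicative relaxations of sparsity, and Lin et al. (2026) study the role of the condition number. We need an additive gap measured against the rank, with leading constant one. Remark E.3 transfers this gap to ridge regression.

**Borrowed Tools.** Our set system follows Lund & Yannakakis (1994). The determinant exchange in Section D.2 is standard in optimal design (see Madan et al., 2019). The random rounding step is that of Srinivasan (2001), a relative of pipage rounding (Ageev & Sviridenko, 2004).

## C Centered Alignment Variance Bound

We analyze a version of the relaxation that also serves Theorems 3.2 and 3.3. A *pair* $(S,A)$ consists of sets $S\subseteq A\subseteq[n]$ with $|S|\le k\le|A|$. It *contains* the sets $C$ of size $k$ with $S\subseteq C\subseteq A$. It is *feasible* if $\mathcal B_C\ne\varnothing$ for one of these sets. This is checked by completing $S$ with the largest $r_i^2$ in $A\setminus S$. For a feasible pair, define
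$$v(S,A)=\min_{a>0,\ c\in\operatorname{col}(X)}\ \ \max_{C\text{ contained in }(S,A)}L_C^\xi(a,c).$$

**Lemma C.1 (Computation).** *The minimum is attained. A value $\widehat v(S,A)\in[v(S,A),\,v(S,A)+\varepsilon nB^2/2]$ can be computed within the time bounds of Theorem 3.1.*

*Proof.* Take $e_0\in\mathcal B_C$ for a contained set $C$. By (1) and $F(e_0)\ge0$, the objective is at least $\|c-\Pi e_0\|^2+\xi(a+1/a)$. At $(a,c)=(1,0)$ it is at most $4nB^2$. We may therefore restrict to the compact set
$$a,\ 1/a\le4nB^2/\xi,\qquad\|c\|\le3\sqrt nB .$$
There the objective is convex in $(1/a,c)$ and bounded by a polynomial in $n,\Lambda,1/\varepsilon$. Its value and a subgradient cost $O(np)$ operations by linear-time selection. The ellipsoid method needs $O(p^2\log(n\Lambda/\varepsilon))$ such evaluations. □

**Lemma C.2 (A fixed set of changed coordinates).** *Let $C\subseteq[n]$, and suppose $L_C^\xi\ge v$ everywhere for a real number $v$. Then $\mathcal B_C\ne\varnothing$ and $v\le\max_{\mathcal B_C}F+\varepsilon nB^2/2$.*

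*Proof.* Let $D=[n]\setminus C$, $h=H-\|r_D\|^2$ and $s=\|(g-c)_C\|$. Expanding the definition gives
$$L_C^\xi(a,c)=\|g\|^2+H+\|c\|^2+2(g-c)_D^\top r_D+a(s^2+\xi)+\frac{h+\xi}{a}.$$
If $h<0$, integrality gives $h+\xi<0$, and the expression tends to $-\infty$ as $a\to0$. Hence $h\ge0$ and $\mathcal B_C\neq\varnothing$.

Let $e$ maximize $F$ on the convex set $\mathcal B_C$, and take $c=\Pi e$. By first-order optimality, $e$ also maximizes the linear function $(g-c)^\top(\cdot)$ on $\mathcal B_C$. Consequently,
$$F(e)=\|g\|^2+H+\|c\|^2+2(g-c)_D^\top r_D+2s\sqrt h .$$
Minimizing $L_C^\xi(a,c)$ over $a$ now gives
$$v-F(e)\le2\sqrt{(s^2+\xi)(h+\xi)}-2s\sqrt h\le2\sqrt\xi\,(s+\sqrt h+1).$$
Each of $s,\sqrt h,1$ is at most $\sqrt nB\le nB^2$, and $6\sqrt\xi=\varepsilon/2$. □

The next lemma reduces rounding to the nonnegativity of a quadratic function on $\mathcal W$.

**Lemma C.3 (Rounding inequality).** *Fix a feasible pair. Let $v=v(S,A)$, and let $u=u(a^\star,c^\star)$ at a minimizer. There is $x\in[0,1]^n$ with the following properties.*

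*(i) $\sum_ix_i=k$, $x=1$ on $S$, and $x=0$ off $A$.*

*(ii) The set $J=\{i:0<x_i<1\}$ has at most $p+2$ elements, and $|u_i|$ has a common value $\rho$ on $J$.*

*(iii) For every $C\subseteq[n]$ and every $(a,c)$, the vector $d=u(a,c)-u\in\mathcal W$ satisfies*
$$a\big(L^\xi_C(a,c)-v\big)\ \ge\ Q_C(d):=\sum_{i\in C}(u_i+d_i)^2-\sum_ix_i(u_i^2+2u_id_i).$$

*Proof.* **Step 1: a stationary mixture.** At a minimizer of a finite maximum of smooth functions, some convex combination of the active gradients vanishes. Since $L_x^\xi$ is affine in $x$, the same combination of indicator vectors gives an $x$ with $L_x^\xi=v$ and $\nabla L^\xi_x=0$ at $(a^\star,c^\star)$. This $x$ satisfies (i).

Each active set completes $S$ with the largest $|u_i|$ in $A\setminus S$. Active sets differ only in how they break ties, so $|u_i|$ is constant on $J$.

**Step 2: curvature.** Use the coordinates $(a,b)$ with $b=ac$. Then
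$$a(L^\xi_x-v)=\psi(a,b)+\|ag-b\|^2-\sum_i(1-x_i)(u_i+d_i)^2,$$
where
$$\psi(a,b)=a\|g\|^2+\|b\|^2/a+(1+a)H+\xi(1+a^2)-av$$
is convex. The vector $d$ is affine in $(a,b)$, and $ag-b=r-u-d$. Hence
$$a(L^\xi_x-v)-\sum_ix_id_i^2$$
equals $\psi$ plus an affine function, and is convex. By Step 1, its value and gradient vanish at the minimizer, so it is nonnegative everywhere. Adding
$$a(L^\xi_C-L^\xi_x)=\sum_{i\in C}(u_i+d_i)^2-\sum_ix_i(u_i+d_i)^2$$
proves (iii).

**Step 3: few fractional coordinates.** If $|J|>p+2$, some $z\ne0$ supported on $J$ satisfies $\sum z_i=0$ and $\sum z_iu_id_i=0$ for all $d\in\mathcal W$. It also satisfies $\sum z_iu_i^2=\rho^2\sum z_i=0$. Moving $x$ along $z$ therefore preserves (i) and every $Q_C$. Move until a coordinate becomes integral, and repeat. □

We will bound $Q_C$ using the identity
$$(u+d)^2-y(u^2+2ud)=\big(d+(1-y)u\big)^2+y(1-y)u^2 .\tag{2}$$
We also use a counting fact. If a vector in $[0,1]^n$ has sum $k$ and $q\ge1$ fractional coordinates, then its support has size at most $k+q-1$, because the fractional coordinates sum to a positive integer.

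**Corollary C.4.** *Let $t\ge0$ and $k+t>p$. Take a family of pairs that together contain every set of size $k$. Suppose that for each feasible pair in the family, some $C$ with $|C|\le k+t$ has $Q_C\ge0$ on $\mathcal W$. Then $\frac1n\max\widehat v(S,A)$, taken over the feasible pairs, is a $(t,\varepsilon)$-certificate.*

*Proof.* The output is at least $V_k$ by (1). For each feasible pair, Lemma C.3 gives $L_C^\xi\ge v(S,A)$ everywhere. Lemmas C.2 and 2.1 then give $v(S,A)\le nV_{k+t}+\varepsilon nB^2/2$. Lemma C.1 adds at most $\varepsilon nB^2/2$. □

*Proof of Theorem 3.1.* Use the single pair $(\varnothing,[n])$, and let $C$ be the support of $x$. Then $|C|\le k+p+1$, and $Q_C\ge0$ by (2). □

## D Removing Extra Labels

### D.1 Proof of Theorem 3.2

Sort the coordinates by prediction. Use all pairs of the form $S=\{i,j\}$, $A=\{i,i+1,\dots,j\}$ with $i\le j$. There are $O(n^2)$ of them, and together they contain every set of size $k$. Each $d\in\mathcal W$ is an affine function of the predictions, so it is monotone in this order. Hence
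$$d_l^2\le\|d_S\|^2\qquad\text{for all }l\in A.\tag{3}$$

Fix a feasible pair. If the support of $x$ has at most $k+1$ elements, take it as $C$ and apply (2).

Otherwise $J$ has exactly three elements, whose values sum to one. Rename them $1,2,3$, with $x_3$ smallest. Let $C$ be the support of $x$ without coordinate $3$, so that $|C|=k+1$. Apply (2) on $C$, keep only the squares indexed by $S$, and use (3):
$$Q_C(d)\ge d_3^2-2x_3u_3d_3+\rho^2\big[x_1(1-x_1)+x_2(1-x_2)-x_3\big].$$
The first two terms sum to at least $-x_3^2\rho^2$. Since $x_1+x_2+x_3=1$, the bracket equals $2x_1x_2-x_3^2$. Thus
$$Q_C(d)\ge2\rho^2(x_1x_2-x_3^2)\ge0 .$$
Corollary C.4 and Lemma C.1 complete the proof. □

### D.2 Proof of Theorem 3.3

Set
$$\gamma=\frac{t(t+1)}{(p+1)(p+2)},\qquad \ell=\frac\gamma2,\qquad K=p+1+\Big\lceil\frac{p+1}{\ell}\Big\rceil=O(p^3/t^2).$$
If $k\le K$, enumerate the sets $C$ of size $k$ and maximize the residual variance over each ball $\mathcal B_C$ as in Section A. This gives overhead zero. Assume now that $k>K$.

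**Step 1: the family of pairs.** For each $S$ of size $K$, let
$$A(S)=S\cup\{i:\ d_i^2\le\ell\|d_S\|^2\text{ for all }d\in\mathcal W\}.$$
Membership is a test of positive semidefiniteness. We claim that the pairs $(S,A(S))$ with $|A(S)|\ge k$ contain every $C$ of size $k$.

Parametrize $\mathcal W$ by $d_i=w_i^\top\theta$. Work in the span of $\{w_i:i\in C\}$, and call its dimension $q\le p+1$. Choose $S\subseteq C$ of size $K$ to maximize the determinant of $M=\sum_{j\in S}w_jw_j^\top$ on this span.

Adding $i\in C\setminus S$ multiplies the determinant by $1+\lambda$, where $\lambda=w_i^\top M^{-1}w_i$. The leverages of the resulting $K+1$ vectors sum to $q$. Deleting the one of smallest leverage therefore multiplies the determinant by at least $1-q/(K+1)$. By maximality,
$$\lambda\le\frac{q}{K+1-q}\le\ell .$$
Cauchy–Schwarz gives $d_i^2\le\lambda\|d_S\|^2$, which proves the claim.

**Step 2: a sufficient condition.** Fix a feasible pair. For $i\in J$, the definition of $A(S)$ gives a vector $\phi_i\in\mathbb R^S$ such that $u_id_i=\phi_i^\top d_S$ on $\mathcal W$ and $\|\phi_i\|^2\le\ell\rho^2$.

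Let $y\in[0,1]^n$ have sum $k$ and agree with $x$ off $J$. Let $C$ be its support, and define
$$\mu(y)=\sum_iy_i(1-y_i),\qquad E(y)=\sum_{i\in J}(y_i-x_i)\phi_i .$$
Since $\sum x_iu_i^2=\sum y_iu_i^2$, identity (2) gives
$$Q_C(d)\ge\|d_S\|^2+2E(y)^\top d_S+\rho^2\mu(y)\ge\rho^2\mu(y)-\|E(y)\|^2.\tag{4}$$

**Step 3: random rounding.** Start from $y=x$, and let $q$ now denote the current number of fractional coordinates. While $q\ge t+2$, choose the fractional coordinate $i$ with the smallest $y_i(1-y_i)$, and any other fractional coordinate $j$. Replace $(y_i,y_j)$ by $(y_i+\Delta,y_j-\Delta)$, where $\Delta$ has mean zero and takes the two values
$$\min(1-y_i,\,y_j)\qquad\text{and}\qquad-\min(y_i,\,1-y_j).$$
Each step reduces $q$. Conditionally on the past, $\mathbb E\Delta^2$ is the product of the two step lengths, so
$$\mathbb E\Delta^2\le y_i(1-y_i)\le\mu(y)/q .$$
In conditional expectation, $\mu$ falls by $2\mathbb E\Delta^2$ and $\|E\|^2$ rises by at most $4\ell\rho^2\mathbb E\Delta^2$. Summing over the steps shows that the final $y$ satisfies
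$$\mathbb E\|E(y)\|^2\le2\ell\rho^2\mu(x)=\gamma\rho^2\mu(x).$$

Each step also retains, in conditional expectation, at least a $1-2/q$ fraction of $\mu$. With $\bar q=\max(q,t+1)$, the ratio $\mu/(\bar q(\bar q-1))$ is therefore a submartingale. Initially $\bar q\le p+2$ and finally $\bar q=t+1$, so $\mathbb E\mu(y)\ge\gamma\mu(x)$.

Thus some outcome makes the right side of (4) nonnegative. It has at most $t+1$ fractional coordinates, so $|C|\le k+t$. Corollary C.4 applies to a family of at most $n^K$ pairs. The rounding is used only in the analysis. □

## E Saving a Constant Fraction of the Labels Is Hard

**Reduction Overview.** With $f=0$, the residual variance equals $B^2$ exactly when the candidate labels use the whole MSE budget and are orthogonal to the design. We arrange that $\kappa$ useful changes achieve this in a yes-instance of $\tau$-Cover, while $s=\tau\kappa$ changes fall well short in a no-instance. The constraint violations reachable with $s$ changes lie in a union of subspaces of dimension at most $s+1$. A random projection with only $\kappa$ more rows keeps all of them away from zero. This yields $p=s+\kappa+2$ coefficients and a gap of $s-\kappa$ labels.

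Fix $\tau=\lceil4/\zeta\rceil$. Let $Z\in\{0,1\}^{U\times N}$ be the incidence matrix of a $\tau$-Cover instance. Let $\Gamma\ge2$ be an integer with
$$U,N\le\Gamma\kappa,\qquad\|Z\|\le\Gamma .\tag{5}$$

**Lemma E.1.** *For some constant $\Gamma=\Gamma(\tau)$, $\tau$-Cover is NP-hard on instances satisfying (5).*

*Proof.* Start from Fact A.1 with $\nu<1/(128\tau^2)$, and let $\kappa$ be the number of vertices. The elements are pairs $(vw,\omega)$ consisting of an edge and a string $\omega\in\{0,1\}^\Sigma$. There is one set for each vertex and label $l$. For a left vertex $v$, it contains the elements $(vw,\omega)$ with $\omega_{\pi_{vw}(l)}=1$. For a right vertex $w$, it contains the elements $(vw,\omega)$ with $\omega_l=0$.

Every element lies in some set. The row and column sums of $Z$ are bounded by constants, and $U,N=O(\kappa)$. This gives (5). A labeling that satisfies all edges gives a partition into $\kappa$ sets.

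Conversely, a cover assigns a list of labels to each vertex. Every edge has a satisfying pair of listed labels, since otherwise the indicator string of its right endpoint's list is uncovered. If the cover has at most $2\tau\kappa$ sets, then at most $\kappa/4$ vertices have more than $8\tau$ labels. By regularity, these vertices meet at most half the edges. Choosing a random label from each list satisfies at least a $1/(128\tau^2)$ fraction of edges in expectation, which exceeds $\nu$. □

Define
$$s=\tau\kappa,\qquad q=s+\kappa+1,\qquad\theta=\tfrac1{100}(125\Gamma^2)^{-(\tau+2)} .$$
Let $G$ be a standard Gaussian $q\times U$ matrix with its entries rounded to multiples of $\theta/U$. It can be sampled in polynomial time up to negligible error in total variation.

**Lemma E.2 (Compression).** *With probability at least $0.9$, we have $\|G\|\le4\Gamma\sqrt q$, and*
$$\|Gz\|\ge\theta\sqrt q\,\|z\|$$
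*for every $z$ in the span of $\mathbf 1$ and any $s$ or fewer columns of $Z$.*

*Proof.* Let $G_0$ be the matrix before rounding. Except with probability $e^{-9q/2}$,
$$\|G_0\|\le4\sqrt q+\sqrt U\le3\Gamma\sqrt q .$$
It suffices to consider at most $\max\{1,\binom Ns\}\le(e\Gamma)^s$ subspaces, each of dimension at most $s+1$. Take a $\theta/(3\Gamma)$-net of the unit sphere of each. The probability that some net point has $\|G_0z\|\le3\theta\sqrt q$ is at most
$$(e\Gamma)^s\,(9\Gamma/\theta)^{s+1}\,(5\theta)^q\le(125\Gamma^2)^q\,\theta^\kappa\le\tfrac1{100},$$
where the last step uses $q\le(\tau+2)\kappa$.

Outside these two events, every unit vector in the subspaces has $\|G_0z\|\ge2\theta\sqrt q$. Finally, $\|G-G_0\|\le\theta\sqrt q$. □

*Proof of Theorem 4.1.*

**Step 1. Build the instance.** Let $m=6s$, $n_0=N+2m+\kappa$, $H=2(m+\kappa)$ and $f=0$. The table defines the observed labels, which equal $r$, and a $U\times n$ matrix $M$.

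| Coordinates | Number | Observed label | Column of $M$ |
|---|---|---|---|
| Sets | $N$ | $0$ | the corresponding column of $Z$ |
| Anchors | $m$ | $1$ | $-\mathbf 1/m$ |
| Counterweights | $m+\kappa$ | $-1$ | $0$ |
| Outliers | $n_0-\kappa$ | $H$ | $0$ |
| Padding | $2n_0+\kappa$ | $0$ | $0$ |

Thus $n=4n_0$. Set $k=n_0$, and take the integer design
$$X=\big[\,\mathbf 1,\ (mU/\theta)(GM)^\top\big].$$
It has $p=s+\kappa+2<n$ columns. Since $2\kappa+2\le4\kappa\le\zeta p$, we have $t\le s-\kappa$. Replacing the outliers by zero shows that the instance is feasible. Also, $B^2=H/n$.

**Step 2. Yes-instances have full variance.** Replace the outliers by $0$, and replace the labels of the $\kappa$ sets in a partition by $1$. This changes $k$ labels. The resulting vector satisfies $\|e\|^2=H$, $\mathbf 1^\top e=0$ and $Me=0$. Hence $\Pi e=0$ and $V_k=B^2$.

**Step 3. No-instances violate many constraints.** Let $e\in\mathcal R_{k+t}$. Every outlier must change, because $H^2>H$. At most $\kappa+t\le s$ other coordinates change. The unchanged anchors and counterweights use at least $2m+\kappa-s$ of the budget $H$. The changed values therefore have total square at most $\kappa+s\le2s$. By Cauchy–Schwarz, the average of $e$ over the anchors satisfies
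$$\bar e\ge\frac{m-s-\sqrt2\,s}{m}\ge\frac12 .$$

We have $Me=Ze_{\rm sets}-\bar e\,\mathbf 1$, where $e_{\rm sets}$ has at most $s$ nonzero entries. The corresponding sets miss more than $s$ elements. Otherwise, adding one set per missed element would give a cover of size at most $2s$. On each missed element, $Me$ equals $-\bar e$. Thus $\|Me\|\ge\sqrt s/2$.

**Step 4. The violation survives compression.** Work on the event of Lemma E.2. We have $\|M\|\le\Gamma+\sqrt{U/m}\le2\Gamma$. The rows of $GM$ lie in $\operatorname{col}(X)$, so $GMe=GM\Pi e$. Therefore
$$\|\Pi e\|\ge\frac{\|GMe\|}{\|G\|\,\|M\|}\ge\frac{\theta\sqrt s}{16\Gamma^2}.$$
Put $\delta=\theta^2/(8000\Gamma^4)$. Since $H\le14s$, we get $\|\Pi e\|^2\ge2\delta H$, and hence
$$V_{k+t}\le(1-2\delta)B^2 .$$
A $(t,\delta)$-certificate is thus at least $B^2$ on a yes-instance. On a no-instance, it is at most $(1-\delta)B^2$ with probability at least $0.9$.

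**Step 5. Apply the hardness results.** For (a), use Lemma E.1. Then $\Gamma$ and $\delta$ depend only on $\zeta$, and we have a randomized polynomial-time reduction from an NP-hard problem.

For (b), use Fact A.2. We may assume $\kappa\le N$ and take $\Gamma=2NU$. On the event of Lemma E.2, each of $n$, $\Lambda$ and $1/\delta$ is at most $\Gamma^{O(\tau)}$, and $p=O(\tau\kappa)$. A running time of $T(p)(n\Lambda/\delta)^{o(p)}$ would contradict Fact A.2. □

**Remark E.3 (Sparse ridge regression).** Consider the objective $\|G\mathbf 1-GZw\|^2+\theta^2\|w\|^2$, whose data matrix has rank $R\le q$. In a yes-instance, some $\kappa$-sparse $w$ has value $\theta^2\kappa$. In a no-instance, on the event of Lemma E.2, every $s$-sparse $w$ has value at least $\theta^2qs$. Moreover, $\kappa+(1-\zeta)R\le s$. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm matches the optimal $\kappa$-sparse value using $\kappa+(1-\zeta)R$ nonzero coordinates. The coefficient of $R$ in Askari et al. (2022) and Yi & Li (2026) is thus optimal for all efficient algorithms.

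## F Deferred Proofs

### F.1 Proof of Theorem 4.2

**Step 1. Fix the cardinality.** Take a Subset Sum instance $a_1,\dots,a_k$ with target $T_0$. We may assume $a_i\le T_0\le\sum_ja_j$. As in Anonymous (2026), put $w_i=1+a_i$, $w_{k+i}=1$ and $T=k+T_0$. The answer is yes exactly when some $D\subseteq[2k]$ of size $k$ has weight $w(D)=T$.

Let $W=\sum_iw_i$. Then $W>T$, $W>2k$ and $W=O(kT_0)$.

**Step 2. Build the instance.** Set $M=576W^4$, $n=4k$ and $H=kM^2+2MT+W^2$. For $i\in[2k]$, let
$$r_i=M+w_i,\qquad f_i=Mw_i/W,\qquad r_{2k+i}=0,\qquad f_{2k+i}=-f_i .$$
Dividing by $W$ keeps the predictions on the scale of the residuals. This will make the required $1/\varepsilon$ linear in $T_0$, whereas the original reduction makes it quadratic.

Since $H<(k+1)M^2$, each $e\in\mathcal R_k$ changes exactly $k$ of the first $2k$ coordinates and no others. Let $D$ be the unchanged part of $[2k]$. The budget left for the changed coordinates is
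$$2M\big(T-w(D)\big)+W^2-\sum_{i\in D}w_i^2 .$$
This is nonnegative exactly when $w(D)\le T$. In particular, retaining the unit weights shows that the instance is feasible. The same formula gives $\|e-M\mathbf 1_D\|^2\le3MW$.

**Step 3. Separate the two cases.** Since $f$ has mean zero and $\|f\|^2\le2M^2$,
$$\|(I-\Pi)(f+M\mathbf 1_D)\|^2=\|f\|^2+\tfrac34kM^2+\frac{2M^2w(D)}{W}\le3WM^2 .$$
Replacing $M\mathbf 1_D$ by $e$ changes this quantity by at most
$$2\sqrt{3WM^2}\sqrt{3MW}+3MW\le9WM^{3/2}\le\frac{M^2}{2W}.$$
Let $\Theta=\|f\|^2+\frac34kM^2+2M^2T/W$. A yes-instance has $nV_k\ge\Theta-M^2/(2W)$, and a no-instance has $nV_k\le\Theta-3M^2/(2W)$.

Finally, $nB^2\le2\|f\|^2+2H\le8kM^2$. A $(0,\varepsilon)$-certificate with $\varepsilon=1/(9kW)$ therefore decides Subset Sum. Here $1/\varepsilon=O(k^2T_0)$ and $\log\Lambda=O(\log W)$. This proves the first statement, and Fact A.3 applied with $\gamma/2$ proves the second. □

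### F.2 The Uncentered Bound Can Have Linear Overhead

**Example 1.** Let $p=k=1$, and let $n$ be a multiple of 10. Take half the predictions equal to $1$ and half equal to $-1$. Set $r_i=10$ for all $i$ and $\beta=10$, so that $B^2=121$. Substituting $e=r$ and $c=0$ in (1) shows that the alignment bound is at least $101$ at every scale $a$.

If $e\in\mathcal R_{n/5}$ changes the set $C$, then $\|e_C\|\le\|r_C\|$, so $\|e-r\|\le20\sqrt{n/5}$. Hence
$$V_{n/5}+0.01B^2\le(1+20/\sqrt5)^2+1.21<101 .$$

### F.3 The Centered Bound Can Need Two Labels

**Example 2.** Let $n=3$, $p=k=1$, $r=(-1,-4,5)$ and $H=33$. Take $f=\omega(-1,0,1)$ for a small rational $\omega>0$. Each of
$$(-4,-4,5),\qquad(-1,-1,5),\qquad(-1,-4,2)$$
differs from $r$ in one place. With weights $\frac14,\frac12,\frac14$, the average of $\|e\|^2$ is $33$, the average of $\sum_i e_i$ is $0$, and the average of $e_3-e_1$ is $6$. Averaging in (1) shows that Algorithm 1 returns at least $(2\omega^2+33+12\omega)/3$, at every accuracy.

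We claim that this exceeds $V_2$ for all sufficiently small $\omega$. Otherwise, along a sequence $\omega\to0$, there are $e\in\mathcal R_2$ with
$$2\omega(e_3-e_1-6)\ge\tfrac13\Big(\sum_ie_i\Big)^2 .$$
A limit point lies in $\mathcal R_2$ and has the form $e=(y-s,-2y,y+s)$ with $s\ge3$. Its squared norm is $2s^2+6y^2\le33$.

This vector must agree with $r$ somewhere. Agreement in the first or second coordinate forces $y\ge2$, so $\|e\|^2\ge42$. Agreement in the third forces $y+s=5$, so $\|e\|^2\ge37.5$. Both are impossible, which proves the claim.
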